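# A Threshold and a Sharp Counting Law for Block Appointment Schedules under Smooth Symmetric Pólya Frequency Unpunctuality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipscomb, Liu and Kulkarni observed numerically that their fluid control problem for appointment scheduling is often solved by booking patients in blocks, although unpunctuality is continuously distributed. We determine how far this phenomenon extends when unpunctuality is time homogeneous and has a smooth symmetric Pólya frequency density, a class that contains the normal and logistic laws. Optimal schedules have finitely many blocks for every session length if and only if the logarithmic derivative of the characteristic function is not square integrable. Otherwise they are exactly uniform away from the ends of the session. In the first case we prove matching lower and upper bounds on the number of blocks as the session length $T$ grows. The number is asymptotic to $0.2001\ldots(T/\sigma)^{4/3}$ for the normal law with standard deviation $\sigma$, and to $T^2/(8\pi^2s^2)$ for the logistic law with scale $s$. Other laws in the class give every exponent above $4/3$, exponential growth, and growth faster than any prescribed function.

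## 1 Introduction

A clinic can spread its appointments over the session, or it can call patients in groups. In a fluid model with punctual patients, it is optimal to book at the service rate, with at most one block at closing time [3]. Lipscomb, Liu and Kulkarni [11] added unpunctuality to this model and showed that the resulting fluid control problem (FCP) gives asymptotically optimal schedules for the stochastic queue. Their computations produced block schedules for normal unpunctuality and nearly uniform schedules for Laplace-type unpunctuality.

These computations leave open which property of the distribution produces blocks, and how many blocks are needed. We answer both questions for smooth symmetric Pólya frequency densities. Write the characteristic function as $e^{-\psi}$ and put

$$\Psi(k)=\int_0^k\psi'(\xi)^2\,d\xi .$$

The paper makes two contributions.

1. **A threshold.** If $\Psi(\infty)=\infty$, every optimal schedule has finitely many blocks. If $\Psi(\infty)<\infty$, no block schedule is optimal for a long session. The first case includes densities that are not analytic, so the usual argument for discreteness does not locate the threshold.
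2. **A counting law.** In the first case, the number of blocks is $\pi^{-1}\int_0^{T/2}\Psi^{-1}(\pi x)\,dx$, up to replacing $T$ by $(1+o(1))T$. This expression involves neither the costs nor the service rate.

Section 3 describes the model and Section 4 states the results. The proofs are in Appendix B.

## 2 Brief Literature Review

Armony, Atar and Honnappa [3] solved the fluid problem for punctual patients with no-shows. Klassen and Yoogalingam [9] found by simulation optimization that blocks help against unpunctuality. The paper [11] solves the FCP exactly for zero unpunctuality and for certain uniform laws. It does not prove block optimality for smooth laws or bound the number of blocks.

The closest mathematical work concerns the capacity of the amplitude-constrained Gaussian channel. Smith [15] used analyticity to prove that the optimal input has finite support, and Dytso, Yagli, Poor and Shamai [5] bounded its size by counting zeros. Abbott and Machta [1] predicted growth with exponent $4/3$. Firdaus, Barletta and Dytso [7] proved a lower bound of this order. Li [10] and Fan, Zou, Gao and Wang [6] obtained the exact asymptotics. Our constant for normal unpunctuality agrees with theirs on an interval of equal length.

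Three ideas below have counterparts in those papers. Value and derivative contact conditions are combined in a localized Fourier identity in [6]. Band-limited test functions with a Gaussian window appear in [6, 7]. A phase is followed through two smoothing stages in [10].

Those results treat an entropy objective and the Gaussian kernel. The FCP has a state constraint and possible idle periods, and our kernels need not be analytic. Our upper bound compares the optimizer with an explicit wave by a winding number argument, in the tradition of Sturm's theorem on zeros [2]. Touching a counting function by a test function is borrowed from the theory of viscosity solutions [4].

## 3 Fluid Model

A schedule is a finite nonnegative measure $A$ on $[0,T]$. As in the queueing model and the quadratic program of [11], appointments at time $0$ are allowed. Let the unpunctuality $U$ have distribution function $F$ and density $f$. With service rate $\mu$, the arrivals, idle time and queue length are

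$$H(t)=\int F(t-s)\,A(ds),\qquad y(t)=\mu^{-1}\sup_{0\le s\le t}(\mu s-H(s))^+,\qquad q(t)=H(t)-\mu t+\mu y(t).$$

**Definition 3.1 (FCP [11]).** Given $r\ge0$ and $\mu,c_w,c_i,c_o>0$, maximize

$$J(A)=rH(T)-c_w\int_0^Tq(t)\,dt-\frac{c_w}{2\mu}q(T)^2-c_iy(T)-\frac{c_o}{\mu}q(T).$$

We write $N(A)$ for the cardinality of the support of $A$. When it is finite, it is the number of blocks.

**Assumption 3.2.** The characteristic function of $U$ is $e^{-\psi}=1/P$, where

$$P(\xi)=e^{\sigma^2\xi^2/2}\prod_{j\ge1}(1+\delta_j^2\xi^2),\qquad \delta_1\ge\delta_2\ge\dots\ge0,\qquad \sum_j\delta_j^2<\infty .$$

Either $\sigma>0$ or all $\delta_j$ are positive.

Thus $U$ is a sum of independent centered normal and Laplace variables. By Schoenberg's representation [13], these laws are exactly those with an infinitely differentiable symmetric Pólya frequency density.

We impose Assumption 3.2 throughout. By rescaling $A$ and $J$, we take $\mu=c_w=1$ in the lemmas and proofs, and we put $\gamma=c_i+r>0$. Constants $c,C>0$ may depend on the law, the costs and fixed auxiliary parameters, but not on $T$ or on the optimizer.

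**Lemma 3.3 (Optimality conditions).** *An optimal schedule exists. For every optimal $A\ne0$ there are a finite measure $\nu\ge0$ on $\{t\in[0,T]:q(t)=0\}$ and a bounded function $p$ such that:*

1. *$p$ is constant on $(-\infty,0]$, vanishes on $(T,\infty)$, and satisfies $dp=d\nu-dt$ on $[0,T)$;*
2. *$p\ge-\gamma$, with equality $dy$-almost everywhere;*
3. *$G=f*p$ is nonnegative on $[0,T]$ and vanishes on the support of $A$.*

Here $p(t)$ is the marginal cost of an arrival at $t$, and $G(s)$ is the marginal cost of an appointment at $s$.

**Lemma 3.4 (Uniform bounds).** *In the setting of Lemma 3.3:*

1. *$|p|$, $q$, $|H(t)-t|$ and $A([t,t+1])$ are at most $C$ on $[0,T]$.*
2. *For every $\eta>0$ there is a $d$, independent of $T$, such that $y$ is constant on $[d,T-d]$ and $\int_d^{T-d}(q+G)\le\eta$.*

## 4 The Number of Blocks

When $\Psi(\infty)=\infty$, define

$$\mathcal N(T)=\frac1\pi\int_0^{T/2}\Psi^{-1}(\pi x)\,dx=\frac1{\pi^2}\int_0^{\Psi^{-1}(\pi T/2)}k\,\psi'(k)^2\,dk .$$

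**Theorem 4.1 (Threshold and counting law).** *Suppose Assumption 3.2 holds, and fix the service rate and costs. Then $\Psi(\infty)=\infty$ if and only if $\sigma>0$ or $\sum_jj\delta_j=\infty$.*

1. *If $\Psi(\infty)=\infty$, then $N(A)<\infty$ for every $T$ and every optimal $A$. For each $\epsilon\in(0,1)$ and all sufficiently large $T$, every optimal $A$ satisfies*
$$\mathcal N((1-\epsilon)T)\le N(A)\le\mathcal N((1+\epsilon)T).$$
2. *If $\Psi(\infty)<\infty$, there is a $D$, independent of $T$, such that every optimal schedule satisfies $A(dt)=\mu\,dt$ and $q=0$ on $(D,T-D)$.*

### 4.1 Lower Bound

Put $\ell(k)=\psi'(k)+1/k$. The queue decays with the distance from the ends of the session, and a small queue requires closely spaced appointments.

**Proposition 4.2.** *Fix $\vartheta\in(0,\pi)$ and $\eta>0$. There are $d$ and $k_0$ with the following property. If $A\neq0$ is optimal, $k\ge k_0$, and*

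$$\min(x,T-x)\ge d+\vartheta^{-1}\int_1^k\ell(\xi)^2\,d\xi ,$$

*then the support of $A$ has a point within $(1+\eta)\pi/k$ of $x$. Moreover, the average of $q$ over $[x-\ell(k)/2,x+\ell(k)/2]$ is at most $e^{-\psi(k)}$.*

### 4.2 Upper Bound

**Proposition 4.3.** *If $\Psi(\infty)=\infty$, every optimal schedule has finite support. For each $\epsilon>0$, it satisfies $N(A)\le\mathcal N((1+\epsilon)T)$ once $T$ is large enough.*

### 4.3 Special Cases

**Corollary 4.4.** *As $T\to\infty$, optimal schedules behave as follows, where $a_b=\pi/(b\sin(\pi/2b))$.*

| Centered unpunctuality law | Number of blocks |
|---|---|
| Normal, variance $\sigma^2$ | $N\sim\frac1{4\pi^2}\left(\frac{3\pi T}{2\sigma}\right)^{4/3}$ |
| Logistic, scale $s$ | $N\sim\frac{T^2}{8\pi^2s^2}$ |
| $\sigma=0$, $\delta_j=j^{-b}$, $\frac12<b<2$ | $N\sim\frac{ba_b^2}{2\pi^2}\left(\frac{\pi(2-b)T}{2ba_b^2}\right)^{2/(2-b)}$ |
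| $\sigma=0$, $\delta_j=j^{-2}$ | $\log N\sim T/\pi$ |
| $\sigma=0$, $\delta_j=j^{-b}$, $b>2$ | no block schedule is optimal |

*For every function $h:(0,\infty)\to(0,\infty)$, there is a law satisfying Assumption 3.2 for which $h(T)\le N(A)<\infty$ for all large $T$ and all optimal $A$.*

**Remark 4.5.** For $1<b\le2$ the density is not analytic at $0$, because its Fourier transform is positive and has no exponential moment. The number of blocks is nevertheless finite. Also, $\psi'(k)\le k\operatorname{Var}(U)$, so the normal law minimizes $\mathcal N$ within the class at a given variance.

**Remark 4.6.** The quadratic program of [11] with resolution $K$ returns at most $K$ blocks. For large $T$, it can return an exact FCP optimizer only if $K\ge\mathcal N((1-\epsilon)T)$, and it never does so in case 2. These statements concern exact optimality. The uniform schedule loses only a bounded amount as $T$ grows.

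## 5 Conclusion

For smooth symmetric Pólya frequency unpunctuality, the function $\Psi$ decides whether optimal fluid schedules for long sessions are block schedules, and it determines their number of blocks asymptotically. No bound in terms of the session length holds across the class. Laws with a nonzero mean, skewed laws and time-dependent laws are not covered here.

## A Mathematical Pre-requisites

The density $f$ is smooth and positive, with exponentially bounded tails. The following facts are checked factor by factor, and they also hold for subproducts of $P$:

$$\xi\psi'(\xi)\ \text{is nondecreasing and}\ \psi'(\xi)/\xi\ \text{is nonincreasing on}\ (0,\infty);\tag{A.1}$$

$$|\psi'(\zeta)|+\xi|\psi''(\zeta)|\le C\psi'(\xi),\quad P(3\xi/4)\le|P(\zeta)|\le P(|\zeta|)\qquad(|\zeta-\xi|\le\xi/5).\tag{A.2}$$

The constant in (A.2) is absolute. Assumption 3.2 gives $k\psi'(k)\to\infty$.

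**Theorem A.1** ([14]; [8, Chapter 5]). *Under Assumption 3.2, $\det[f(z_i-x_j)]>0$ for all strictly increasing finite sequences $(z_i)$ and $(x_j)$. If $u$ is bounded, is not almost everywhere zero, and has finitely many sign changes, then $f*u$ has finitely many zeros.*

In particular, the values of $f*u$ at finitely many points can be prescribed by a smooth $u$ supported in any given interval.

## B Mathematical Proofs

### Proof of Lemma 3.3

Since $H(T)=T+q(T)-y(T)$, the FCP minimizes

$$rT-J=\int_0^Tq+\gamma y(T)+(c_o-r)q(T)+\tfrac12q(T)^2.\tag{B.1}$$

This cost is weakly continuous in $A$, and $q(T)\ge A([0,T])/2-T$. Hence a minimizer exists.

Now let $y$ range over all continuous, nonnegative, nondecreasing functions with $q=H-t+y\ge0$. The cost is convex in $(A,y)$ and increasing in $y$, so the original optimizer remains optimal. The constraint is strictly feasible in $C[0,T]$. The multiplier theorem [12, §8.3] gives a measure $\nu\ge0$ with $\int q\,d\nu=0$ such that $(A,y)$ minimizes (B.1) minus $\int q\,d\nu$.

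On $[0,T]$ put

$$p(t)=T-t+c_o-r+q(T)-\nu([t,T]),$$

and extend $p$ as in the statement. The first variations in $A$ and $y$ are integration against $G$ and $p+\gamma$, respectively. They are nonnegative on the two cones and vanish at $A$ and $y$. This proves the lemma. Note that $q(0)=H(0)>0$, so $p$ is continuous at $0$ and has slope $-1$ just after $0$. ∎

### Proof of Lemma 3.4

For the uniform schedule,

$$H(t)-t=\mathbb E(U-t)^+-\mathbb E(U-T+t)^+,$$

so (B.1) is at most $C$. At an optimum we therefore have $\int_0^Tq+y(T)+q(T)\le C$. In particular, $A=0$ is not optimal for large $T$.

Since $q'\ge-1$, both $q$ and $H(t)-t$ are bounded. Positivity of $f$ then bounds $A([t,t+1])$. It follows that $|A([0,t])-t|\le C$, so every $t\in[0,T]$ is within $C$ of a support point $s$. Since $p\ge p(t)-1$ on $[t-1,t]$,

$$0=G(s)\ge c\,(p(t)-1+\gamma)^+-\gamma .$$

This bounds $p$ and proves part 1.

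Because $dp\ge-dt$ before $T$, the value $p(t)$ is bounded above and below, up to a small error, by its averages over short adjacent intervals. The Fourier transform of $f$ has no zeros, so $f*C_c$ is dense in $L^1$. Hence, for every $\eta>0$,

$$|p(t)|\le\eta+C_\eta\int_{|s-t|\le C_\eta}|G(s)|\,ds\qquad(t\le T-1).\tag{B.2}$$

Let $\chi$ equal $1$ on $[2d,T-2d]$, vanish outside $[d,T-d]$, and be linear on the two ramps. The identities $G\,dA=q\,d\nu=(p+\gamma)\,dy=0$ and integration by parts give

$$\int\chi(q+G)+\gamma\int\chi\,dy=\int\chi'qp+\iint(\chi(t)-\chi(s))f(t-s)p(t)\,dt\,(A(ds)-ds).$$

The right side is at most $Cd^{-1}(1+\int_{\rm ramps}|p|)$. Taking $d=1$ shows that $\int_0^TG\le C$. By (B.2), the right side is then at most $C\eta+C'_\eta/d$. So it tends to zero as $d\to\infty$, uniformly in $T$.

Applying (B.2) again gives $p>-\gamma$ far enough from both ends. There $y$ is constant. ∎

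### Proof of Proposition 4.2

Put $\varepsilon(k)=1/(kP(k))$, so that $-\varepsilon'/\varepsilon=\ell$. Define $k_j$ by $\varepsilon(k_j)=2^{-j}\varepsilon(1)$, and write

$$\varepsilon_j=\varepsilon(k_j),\qquad \ell_j=\ell(k_j),\qquad d_j=d+\vartheta^{-1}\int_1^{k_j}\ell^2,\qquad I_j=[d_j,T-d_j].$$

Since $k\ell(k)\to\infty$, (A.1) gives $k_{j+1}/k_j\to1$, $\ell_{j+1}/\ell_j\to1$ and $d_{j+1}-d_j\sim\ell_j(\log2)/\vartheta$.

Take $d$ so large that $y$ is constant on a neighborhood of $I_0$. Let $S(t)=A([0,t])-t+y(T/2)$ and $\tilde q=f*S$. Then $\tilde q=q$ on $I_0$. We prove by induction that

$$\int_{x-\ell_j}^{x+\ell_j}(|\tilde q|+|G|)\le\varepsilon_j\ell_j\qquad(x\in I_j).\tag{B.3}$$

It suffices to prove the induction step for $j\ge j_0$, with $j_0$ independent of $d$ and $T$. Lemma 3.4 then supplies a $d$ that covers all $j\le j_0$.

Assume (B.3) for all indices below $j$, and move a point of $I_j$ to the origin. Drop the index $j$, and put $n=k\ell$ and $\lambda=5.6/\ell$. What matters about this constant is that $\sqrt3\pi<5.6<2\pi$. All limits below are as $j\to\infty$.

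**Step 1: growth.** We have $\ell(s)\ge\ell(k)s/k$ for $s\le k$. With Cauchy–Schwarz this gives

$$\ell(k)\int_\xi^k\ell\le\sqrt3\int_\xi^k\ell^2 .$$

Hence $e^{-\lambda|x|}\le2^{-1.02(j-i-1)}$ outside $I_{i+1}$.

The integral of $|\tilde q|+|G|$ over $I_i\setminus I_{i+1}$ is at most $C\varepsilon_i\ell_i\le C2^{1.01(j-i)}\varepsilon\ell$. On $I_{j-1}$ we use (B.3) directly. Outside $I_0$ the integrand is at most $C(1+\operatorname{dist}(x,I_0))$. Summing, and using $|\log\ell_j|=o(j)$, we obtain

$$\int e^{-\lambda|x|}(|\tilde q|+|G|)\,dx\le C\varepsilon\ell .\tag{B.4}$$

For each fixed $t$, the induction hypothesis also gives

$$\limsup\frac1{\varepsilon\ell}\int_{t\ell}^{(t+1)\ell}(q+G)\le Ce^{\vartheta|t|}.\tag{B.5}$$

**Step 2: test functions.** Put $g(\xi)=\varepsilon\xi P(\xi)$, so that $g(k)=1$. By (A.1), $\log g$ is concave in $\xi^2$ and convex in $\log\xi$. Therefore

$$|g(\zeta)|\le e^{n(|\zeta|^2/k^2-1)/2}\quad(\zeta\in\mathbb C),\qquad g(\xi)\ge(\xi/k)^n\quad(\xi\ge k).\tag{B.6}$$

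Let $w_0$ be the Fourier transform of a fixed finite measure with compact support in $(-1,1)$. Put $w(x)=w_0(kx)e^{-x^2/2\ell^2}$. Then $w*dS=w_1*\tilde q$ and $w*dp=w_1*G$, where $\hat w_1=ig\hat w/\varepsilon$. Shifting the Fourier contour by $\pm6i/\ell$ and using (B.6) gives

$$|w_1(x)|\le C\varepsilon^{-1}e^{-cn}e^{-6|x|/\ell}.\tag{B.7}$$

Both $dS$ and $dp$ are at least $-dx$, apart from the bounded jump of $p$ at closing time. Take $w_0=1$ and integrate the two convolution identities against $e^{-\lambda|x|}$. With (B.4), this yields

$$\int e^{-\lambda|x|}(|dS|+|dp|)\le C\ell .\tag{B.8}$$

**Step 3: separating frequencies.** Define

$$g_1\propto\xi^2e^{\sigma^2\xi^2/4}\prod_{i\text{ even}}(1+\delta_i^2\xi^2),\qquad g_2\propto e^{\sigma^2\xi^2/4}\prod_{i\text{ odd}}(1+\delta_i^2\xi^2),$$

normalized by $g_1(k)=g_2(k)=1$. Then $g_1g_2=\xi g/k$ and $0\le\xi(\log(g_1/g_2))'\le2$. So both logarithmic derivatives at $k$ equal $(1+o(1))\ell/2$.

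Let $\zeta$ have real part $\xi$ and satisfy $|\operatorname{Im}\zeta|\le\lambda$.

- If $|\xi|\le k/2$, then $g(\zeta)$, $g_1(\zeta)$ and $g_2(\zeta)$ are $O(e^{-cn})$.
- If $|\xi|\ge k/2$, their moduli are $1+O(1/n)$ times their moduli at $\xi$, by (A.1) and (A.2).
- If $|g_i(\zeta)|\in[1/2,2]$, then $|\xi|=k+O(1/\ell)$ and $|\arg g_i(\zeta)|\le2.8+o(1)<\pi$.

Thus $|1+g_i|\ge c(1+|g_i|)$ in this strip. Put

$$r_0=1-\frac{g_1g_2}{(1+g_1)(1+g_2)},\qquad r_1=r_0^2,\qquad r_2=\frac{1-r_1}{ig}.$$

These functions are analytic in the strip, and

$$r_1+igr_2=1,\qquad |r_1|+|r_2|\le C\,\frac{1+|\xi|/k}{1+|g|}.\tag{B.9}$$

Consequently $\tilde q$ is obtained by applying the multipliers $r_1$ and $r_2$ to $\tilde q$ and $\varepsilon\,dS$ and adding the results. The same holds for $G$, with $\varepsilon\,dp$ in place of $\varepsilon\,dS$.

**Step 4: the contact conditions.** Fix $\tau\in\mathbb R$, let $\phi(x)=e^{-(x/\ell-\tau)^2/2}$, and consider

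$$B=\int\phi(x)\Big(G+\frac ikG'\Big)dS+\int\phi(x+i\ell)\Big(\tilde q-\frac ik\tilde q'\Big)dp .$$

In $I_0$, we have $G=G'=0$ on the support of $A$ and $\tilde q=\tilde q'=0$ on the support of $\nu$. The complement of $I_0$ is at distance at least $cj\ell$, so it contributes $O(e^{-cj^2})$. Integration by parts and (B.4) give

$$B=-\int\phi(x)G\,dx-\int\phi(x+i\ell)\tilde q\,dx+o(\varepsilon\ell).\tag{B.10}$$

Now regard $B$ as a bilinear form in $\tilde q$ and $G$, with frequencies $\xi$ and $-\omega$. Its symbol is $i\,b(\xi,\omega)/\varepsilon$, where

$$b(\xi,\omega)=\hat\phi(\omega-\xi)\Big[\big(1+\tfrac\omega k\big)g(\xi)-e^{-\ell(\omega-\xi)}\big(1+\tfrac\xi k\big)g(\omega)\Big].$$

By Step 3, $\varepsilon B$ is a sum of four forms. Each pairs $\tilde q$ or $\varepsilon\,dS$ with $G$ or $\varepsilon\,dp$, and has symbol $i\,b(\xi,\omega)r_l(\xi)r_{l'}(-\omega)$. This follows by Fourier inversion for compactly supported $S$ and $p$, and then by truncation.

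We claim that these symbols have integral norm $o(1/\ell)$ on the contours $|\operatorname{Im}\xi|=|\operatorname{Im}\omega|=\lambda$. By (B.9), each is bounded by a polynomial in $|\xi|/k$ and $|\omega|/k$, times

$$C\ell\,e^{-\ell^2|\omega-\xi|^2/4}\,\frac{|g(\xi)|+|g(\omega)|}{(1+|g(\xi)|)(1+|g(\omega)|)}.$$

Put $s=\ell(|\operatorname{Re}\xi|-k)$. If $\ell|\omega-\xi|\le|s|/2$, then (B.6) makes the fraction decay in $|s|$. Otherwise the Gaussian factor does. For large $n$, the symbol is therefore at most

$$C\ell\,e^{-\ell^2|\omega-\xi|^2/10}(1+|s|)^{-2}.$$

For fixed $\ell(\xi\mp k)$ and $\ell(\omega\mp k)$, the bracket in $b$ tends to zero. Near $k$ this holds because $g(k+z/\ell)\to e^z$. Near $-k$ it holds because both prefactors vanish. Dominated convergence proves the claim.

Shifting contours now bounds the four kernels by $o(1/\ell)e^{-\lambda|x|-\lambda|x'|}$. By (B.4) and (B.8), we conclude that $B=o(\varepsilon\ell)$.

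**Step 5: the induction step.** Suppose that the step fails along a sequence with $j\to\infty$. Along a subsequence, $G(\ell t)\,dt/\varepsilon$ and $\tilde q(\ell t)\,dt/\varepsilon$ converge vaguely to nonnegative measures $m_G$ and $m_q$, which are not both zero. Put

$$R(z)=\int e^{-(t-z)^2/2}\,m_q(dt).$$

By (B.4), (B.10) and Step 4,

$$R(\tau)\ge0,\qquad R(\tau-i)=-\int e^{-(t-\tau)^2/2}\,m_G(dt)\le0\qquad(\tau\in\mathbb R).$$

The harmonic function $\operatorname{Im}R$ vanishes on both edges of a strip of width $1$. By (B.5), it is $O(e^{\vartheta|\operatorname{Re}z|})$ there. Since $\vartheta<\pi$, the Phragmén–Lindelöf principle makes it zero. So $R$ is constant, and the two signs force $m_G=m_q=0$. This contradiction proves (B.3), and with it the bound on the average of $q$.

**Step 6: gaps.** The function $h(x)=\cos(x/2)/(\pi^2-x^2)$ is a multiple of the Fourier transform of $\cos\pi\xi$ on $[-\frac12,\frac12]$. Plancherel's identity gives $\int(\pi^2-x^2)h^2=0$.

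For $\rho<1$ and $a>\pi$, take $w_0(x)=(a^2-\rho^2x^2)h(\rho x)^2$ in Step 2. Then $\int w\sim c/k$ with $c>0$. By (B.4) and (B.7), $\int w\,dS=O(\ell e^{-cn})=o(1/k)$. Hence $\int w\,dA>0$.

Since $w\le0$ for $|x|\ge a/(\rho k)$, the support of $A$ has a point within that distance of the origin. Choose $a/\rho$ close to $\pi$ and recall that $k_{j+1}/k_j\to1$. ∎

### Proof of Proposition 4.3

We first construct a train of blocks whose frequency slowly increases. Smoothing shifts its phase by a computable amount. We then show that the optimizer must undergo at least the same shift wherever its counting function is sufficiently convex. The optimality conditions leave room for only a bounded shift.

#### The comparison wave

Fix $\Lambda>0$ and $\kappa\in(0,1]$. For large $n$ and $0\le h\le n$, put

$$\theta(x)=x+\pi+\frac{\Lambda(x^2-\pi^2)}{2n^2},\qquad\chi(x)=\exp\frac{\kappa(x^2-h^2)}{2n^2}.$$

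We work in the window $|x|\le2n^{1.6}$. The points where $\theta\in2\pi\mathbb Z$ are called *spikes*. Both $-\pi$ and $\pi$ are spikes.

Let $M$ be a finite, possibly empty, product of factors $(1+\delta^2\xi^2)^{-1}$. Put $n_M=-M'(1)/M(1)$, and assume $n_M\le n+1$ and $M(1)\ge e^{-2n^{1.1}}$. Let $a_m=(\kappa+im\Lambda)/n^2$ and $\zeta_m=m-i\sqrt{a_m}\,\mathsf Z$, where $\mathsf Z$ is standard normal. For $\iota\in\{0,1\}$, define

$$v_M^\iota(x)=2\chi(0)\operatorname{Re}\sum_{m\ge1}e^{im\theta(0)}\,\mathbb E\Big[M(\zeta_m)(i\zeta_m)^{-\iota}e^{i\zeta_mx};\ |\zeta_m-m|\le\tfrac m{10}\Big]$$

in the sense of distributions. Then $(v_M^1)'=v_M^0$, and the operator $1-\delta^2\partial_x^2$ removes the corresponding factor of $M$.

**Lemma B.1.** *The following hold in the window, uniformly in $M$.*

1. *For $M=1$, we have $v^0_M=\chi\sum_{m\ne0}e^{im\theta}$, up to a smooth error that is $O(e^{-cn^2})$ in $C^2$. The sum consists of positive atoms at the spikes and the density $-\chi$.*
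2. *If $n_M\le22$, then $v_M^0\le-c\chi M(1)$ where $\theta\equiv\pi$, and $\pm v_M^1\ge c\chi M(1)$ where $\theta\equiv\pm\pi/2$, modulo $2\pi$.*
3. *If $n_M\ge20$, then $v_M^\iota=E_M[\cos(\Phi_M-\iota\pi/2)+\mathrm{err}]$ with $|\mathrm{err}|\le1/10$. Here, with $\xi_x=\theta'(x)-i\kappa x/n^2$,*
$$E_M=2\chi|M(\xi_x)|e^{-\kappa n_M^2/2n^2},\qquad\Phi_M=\theta+\arg M(\xi_x)-\frac{\Lambda n_M^2}{2n^2},$$
*and $|\arg M(\xi_x)|\le2\kappa|x|n_M/n^2$. If $n_M\ge n-1$, the error is $o(1)$.*

*Proof.* Shift the Gaussian variable by $\sqrt{a_m}\,x$. The truncation is at $|\mathsf Z|\asymp\sqrt m\,n$, while the shift is $O(\sqrt m\,n^{0.6})$. All arguments of $M$ remain in the disc $|\zeta-m|\le m/5$. With $\tilde M(\zeta)=M(\zeta)(i\zeta)^{-\iota}$, the $m$th term becomes the real part of

$$2\chi e^{im\theta}\Big(\mathbb E\,\tilde M\big(m\theta'-i\kappa x/n^2-i\sqrt{a_m}\,\mathsf Z\big)+O(e^{-cmn^2})\Big),$$

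with the same symmetric truncation. This proves part 1, since derivatives of the truncation error obey the same bound.

For part 2, put $n_M(\xi)=-\xi M'(\xi)/M(\xi)$ and expand $\tilde M$ about $m\theta'$. The term linear in $\mathsf Z$ has mean zero. By (A.2), the sum of the errors is at most

$$Cn^{-0.4}\sum_m\frac{(\iota+n_M(m))(1+n_M(m))}{m^{1+\iota}}M(3m/4).$$

By (A.1), $(1+n_M(m))M(3m/4)\le CM(m/2)$. Comparison with $\int_{1/4}^\infty|M'|$ then bounds the error by $Cn^{-0.4}M(1/4)=o(M(1))$.

It remains to bound the main sums. Since $M$ decreases,

$$\sum_m\frac{\sin(m\pi/2)}mM(m\theta')\ge\tfrac23M(\theta').$$

Also, $M$ is a mixture of functions $e^{-s\xi^2}$. Gauss's identity gives

$$1+2\sum_{m\ge1}(-1)^mz^{m^2}=\prod_{m\ge1}\frac{1-z^m}{1+z^m}\le1-z\qquad(0<z<1),$$

so $\sum_m(-1)^mM(m\theta')\le-M(\theta')/2$. This proves part 2.

For part 3, expand $\log M$ in the term $m=1$. By (A.2), the second-order remainder is $O(\mathsf Z^2/n)$. The expectation therefore equals

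$$i^{-\iota}M(\xi_x)e^{-a_1n_M^2/2}(1+o(1)).$$

Moreover, $|M(\xi_x)|\ge M(1.1)$, while the other terms total at most

$$\sum_{m\ge2}M(3m/4)\le M(1.1)\sum_{m\ge2}(1.47/m)^{n_M}.$$

The last sum is below $0.01$, and it tends to zero as $n_M\to\infty$. The bound on $\arg M(\xi_x)$ follows from (A.2). ∎

#### The comparison lemma

Assume $A\ne0$. Put

$$\Sigma_0=\operatorname{supp}A,\qquad\Sigma_1=\{t\in(0,T):q(t)=0,\ H'(t)=1\}.$$

At any other interior zero of $q$ we have $H'<1$, and the server then idles until the next point of $\Sigma_1\cup\{T\}$. Hence $p(t)=\max(\mathrm{const}-t,-\gamma)$ on each open interval in $(0,T)$ that is free of $\Sigma_1$. Between two points of $\Sigma_1$, the function $H'-1$ has nonpositive integral.

We count points either from time $0$ (orientation $\varsigma=1$) or from time $T$ (orientation $\varsigma=-1$). In the second case we reflect time by $t\mapsto T-t$ and change the signs of $p$, $q$ and $G$. The slopes and jump directions of $p$ are then unchanged. Define

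$$W_0(x)=\#(\Sigma_0\cap(-\infty,x)),\qquad W_1(x)=\#(\Sigma_1\cap(-\infty,x))+\tfrac{1-\varsigma}4 .$$

These may be infinite. From now on $n=k\psi'(k)$, and we call $k$ *admissible* if $n\ge k^{1/5}$. Given $\iota\in\{0,1\}$ and $x_0$ with $W_\iota(x_0)<\infty$, put

$$\Delta(x)=2\pi[W_\iota(x_0+x/k)-W_\iota(x_0)]-x,$$

$$\Delta^*(x)=2\pi[W_{1-\iota}(x_0+x/k)-W_\iota(x_0)]-x .$$

**Lemma B.2.** *There are absolute constants $\Lambda_0\ge L\ge1$ such that the following hold for all sufficiently large admissible $k$.*

*(a) Suppose $\Delta(x_1)\ge L$ for some $x_1\in[-n,0)$. If $\iota=1$, suppose also that $[x_0+x_1/k,x_0]\subset(0,T)$. Then $\Delta^*(x)<\Lambda_0x^2/n^2-2L$ for some $|x|\le3n^{1.6}$.*

*(b) Fix $\Lambda_1>\pi$. Suppose that $\Sigma_0$ and $\Sigma_1$ are finite, and that the interval $|t-x_0|\le3n^{1.6}/k$ lies in $(0,T)$ and contains no idle time. Then $\min(\Delta,\Delta^*)(x)<\Lambda_1x^2/(2n^2)$ for some $|x|\le3n^{1.6}$.*

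*Proof.* Suppose the conclusion fails. Multiply time, mass and $p$ by $k$. Admissibility gives, in the new units,

$$\psi'(1)=n,\qquad\psi(1)\le n^{1.1},\qquad|p|\le e^n,\qquad\gamma\ge10.$$

In (a), take the last $x_1<0$ with $\Delta(x_1)\ge L$. Then $\Delta(x_1)=L$ and $\Delta\le L$ on $[x_1,0]$. Put the origin at the midpoint of this interval, and let $h$ be its half-length minus $1$. Take $\kappa=1$. We choose $L$ and then $\Lambda$ below.

In (b), the bound on $\Delta$ shows that $\Sigma_\iota$ avoids $[x_0-2\pi-cn^{-2},x_0)$. Put $h=\pi+n^{-3}$ and choose the origin so that $x_0=h+n^{-3}$. Then $\Sigma_\iota$ avoids a neighborhood of $[-h,h]$. Take $\Lambda=(\pi+\Lambda_1)/2$, then $\eta$ and $\kappa$ small, then $R$ large.

**Step 1: two chains.** Let $u=A-dx$ if $\iota=0$, and $u=p$ if $\iota=1$. Then $f*u$ is $H'-1$ or $G$, and it vanishes on $\Sigma_{1-\iota}$.

In (a), compactness lets us replace $\Sigma_{1-\iota}$ by a finite subset, at a loss of $2\pi$ in the assumed lower bound on $\Delta^*$. In (b), choose a very small $e_0>0$. If $\iota=1$, subtract $\varsigma e_0$ from $u$. If $\iota=0$, we will use $q-\varsigma e_0$ as a primitive of $f*u$ in the window.

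We make the following further changes, each much smaller than the previous one.

- Using Theorem A.1, add a smooth function supported to the right of the window, so that $f*u$ alternates strictly in sign. Its sign on $\Sigma_{1-\iota}$ is $+$ if $\iota=0$ and $-\varsigma$ if $\iota=1$. It takes the opposite sign between consecutive points.
- Replace $1/P$ by a finite product $M_*$ of Laplace factors, approximating the normal factor by many equal ones.
- Approximate $u$ so that it has finitely many atoms, jumps and corners in the window, none at a spike. This is done without increasing their number to the left of $h$. Add a constant so that $u$ has a nonzero limit at $-\infty$.

Let $u_0=u,u_1,\dots,u_*$ be the successive convolutions with the factors of $M_*$. Let $v_0,v_1,\dots,v_*$ be the waves $v_M^\iota$ for the corresponding partial products. Write $E$ and $\Phi$ for $E_{M_*}$ and $\Phi_{M_*}$.

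In (b) we also add a bias to the wave. Locally uniformly in $t$,

$$E(nt)/M_*(1)\to E_\infty(t)=2e^{\kappa t^2/2-\Lambda t-\kappa/2},$$

and the ratio on the left is uniformly large for large $|t|$ in the window. Choose a real trigonometric polynomial $B_0$ with $\sup|B_0|/E_\infty<1$, such that $B_0/E_\infty$ is very close to $1$ on $[-R,R]$. Add $\varsigma M_*(1)B_0(x/n)$ to $v^1_{M_*}$. Add its preimages to the earlier waves $v_M^1$, and their derivatives to the waves $v_M^0$. By (A.1), all these additions are $O(e^{-n/3})$. The zeros of $v^1_{M_*}$ in $|x|\le Rn$ now have $\Phi$ within $\eta$ of $2\pi\mathbb Z-\varsigma\pi/2$.

Finally, convolve both chains with a very narrow, smooth, even, compactly supported log-concave density.

**Step 2: a planar field.** Each chain $\varphi\in\{u,v,u-v\}$ satisfies $\varphi_{j+1}-\delta^2\varphi_{j+1}''=\varphi_j$, where $\delta$ depends on $j$. Put $V_\varphi=\varphi_j'+i\varphi_j$ on the horizontal line at level $j$. Join consecutive levels by two layers, with $s\in[0,1]$ increasing upward:

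$$(1-s)\varphi_j'+s\varphi_{j+1}'+i\varphi_j,\qquad\text{then}\qquad\varphi_{j+1}'+i\big((1-s)\varphi_j+s\varphi_{j+1}\big).$$

At a zero of the field, the Jacobians in $(x,s)$ are $s(\varphi_{j+1}'-\varphi_j')^2$ and $\delta^2(\varphi_{j+1}'')^2$, respectively.

In (b) with $\iota=0$, add one more layer over the window:

$$(1-s)\varphi_*'-s\bar\varphi+i\varphi_* .$$

Here $\bar\varphi$ is a primitive of $\varphi_*$, with $\bar u$ close to $q-\varsigma e_0$ and $\bar v$ close to $v^1_{M_*}$. The Jacobian at a zero is $s(\varphi_*'+\bar\varphi)^2$, and the layer ends at $i(\bar\varphi'+i\bar\varphi)$. In all other cases put $\bar\varphi=\varphi_*$.

Fix a vertical line far to the left on which all $u_j$ have the same sign. By Sard's theorem, we may add arbitrarily small affine functions to $u$ and $v$, and constants to their primitives, so that all zeros of the three fields are nondegenerate and interior to the layers. We may also assume that $\bar u$ and $\bar v$ have no common zero. All three Jacobians are nonnegative, so

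$$\text{every zero of }V_u,\ V_v\text{ or }V_{u-v}\text{ has index }+1.\tag{B.11}$$

Along a level, $\arg(\varphi'+i\varphi)$ crosses $\pi\mathbb Z$ only upward. It crosses $2\pi\mathbb Z$ exactly at the *upcrossings* of $\varphi$, meaning the zeros at which $\varphi$ increases.

**Step 3: the domain.** There are two paths from the bottom to the top, near $x=\pm n^{1.6}$, on which $\operatorname{Im}V_v<-e^{2n}$. To construct them, stay at a negative point given by Lemma B.1(2) until $n_M\ge20$. Then follow the corresponding trough given by Lemma B.1(3). This is possible because one factor changes $n_M$ by at most $2$ and $\Phi_M$ by $o(1)$. The size bound holds because $\chi\ge e^{\kappa n^{1.2}/3}$ there.

Let $\mathcal D$ be the region between the paths. The bottom wave has exactly two zeros per period, and $v_*$ has at least two. By (B.11), the counts agree and $V_v$ has no zero up to the level of $v_*$. It has no zero in the extra layer either, since $\bar v\,v_*'<0$ at each zero of $v_*$.

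Hence $Z=V_u/V_v$ is continuous on $\mathcal D$. On the two sides, $Z\notin[1,\infty)$, because $\operatorname{Im}V_u\ge-2e^n$.

Let $\alpha$ and $\beta$ be the arguments of $\varphi'+i\varphi$ for $u$ and $v$, using $\varphi_0$ on the bottom and $\bar\varphi$ on the top. Normalize $\beta$ to equal $2\pi j$ at the bottom upcrossing of the spike $\theta=2\pi j$, and continue it through $\mathcal D$. Then $\beta=\theta+O(1)$ on the bottom and $\beta=\Phi+O(1)$ on the top.

Normalize $\alpha\in(-2\pi,0)$ on the far-left line, and continue it along the bottom and the top. If the extra layer is present, climb it to the left of $\mathcal D$, at a point where $q\ne0$ and $H'\ne1$. The factor $i$ in that layer shifts both arguments equally.

**Step 4: the bottom.** Call a point a *hit* if $Z\in[1,\infty)$ there. At a bottom hit, $(u_0,u_0')=Z(v_0,v_0')$. We call the hit *negative* if $\arg(Z-1)$ strictly decreases through it.

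Let $\mathcal J$ be the interval on which the density $-\chi$ exceeds $-1$, with the small corrections above included. Its endpoints are within $o(n^{-3})$ of $\pm h$. We examine the hits outside $\mathcal J$.

- For $\iota=0$ there are none. Away from the spikes, $u_0>v_0$ and $v_0<0$. Within a spike, a hit would need $v_0$ bounded and $v_0'$ essentially zero, but the foot of a narrow spike is steep.
- For $\iota=1$, away from the spikes we have $u_0'>v_0'$ and $v_0'<0$, so there is no hit. Within a spike, a hit lies at one of its two feet. There $u_0''=0$ and $v_0v_0''<0$. Hence $(u_0v_0'-u_0'v_0)'=Zv_0v_0''<0$, and the hit is negative.

The only exception is the possible downward jump of $p$ at closing time. It produces at most two hits, one at each foot. In (b) it lies outside the window.

Inside $\mathcal J$, the function $u_0-v_0$ has at most one upcrossing per point of $\Sigma_\iota$. For $\iota=0$, it is negative away from those points. For $\iota=1$, we have $|v_0|\le7<\gamma$ on $\mathcal J$, so at any other zero $u_0$ has slope $-1$, which is less than $v_0'$.

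In (a), it follows that $\arg(Z-1)$ decreases by at least $L-O(1)$ across $\mathcal J$. We call all hits in $\mathcal J$ *seeds*, and fix $L$ large enough to outweigh the exceptional hits.

In (b), $Z$ is close to $0$ at the spike centers $\pm\pi$. Between them $\arg(Z-1)$ decreases by $2\pi+o(1)$. We call the hits in $[-\pi,\pi]$ *seeds*. On the two remaining slivers of $\mathcal J$, the slope of $-\chi$ has the same sign as the slope of the adjacent foot. So the two conclusions above also hold on the slivers.

**Step 5: a component must reach the top.** Let $O$ be the union of those components of $\{Z\notin(-\infty,0]\}$ that contain a seed. Define $Y=Z\max(0,\cos\operatorname{Arg}Z)$ on $O$, and $Y=0$ elsewhere. This map is continuous. By (B.11), its winding number about $1$ along $\partial\mathcal D$ is nonnegative.

That winding number is the net number of passages of $Z$ through $[1,\infty)$ along $O\cap\partial\mathcal D$. By Step 4, the bottom contributes at most $-1$, and the sides contribute nothing. Therefore

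$$\text{the net number of passages along the top of }O,\text{ from left to right, is negative.}\tag{B.12}$$

Let $x$ be a top point of $O$, and join it to a seed $x'$ by a simple arc in $O$. Apply (B.11) to $V_u$ on the region between this arc and the far-left line. This gives

$$(\alpha-\beta)_{\rm top}(x)\le(\alpha-\beta)_{\rm bottom}(x')+\operatorname{Arg}Z(x).\tag{B.13}$$

**Step 6: proof of (a).** By (B.12), a top point $x\in O$ exists. On the top, $\alpha\ge2\pi W_{1-\iota}-O(1)$. At the seeds, $\alpha\le2\pi W_\iota+O(1)$. These $O(1)$ terms are absolute. Since $\Delta\le L$ at the seeds, (B.13) gives

$$\Delta^*(x-x_0)\le L+O(1)+\frac{\Lambda x^2}{2n^2}+\frac{3|x|}n-\frac\Lambda2 .$$

As $0\le x_0\le n/2$, the right side is at most

$$(\Lambda+1)\frac{(x-x_0)^2}{n^2}+L+O(1)-\frac\Lambda4 .$$

For a large absolute $\Lambda$ and $\Lambda_0=\Lambda+1$, this contradicts the assumed lower bound on $\Delta^*$.

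**Step 7: proof of (b).** Let $N_0$ be the number of points of $\Sigma_\iota$ to the left of the origin. The function $u_0$ has at most $N_0$ upcrossings to the left of a seed. When $\varsigma=-1$ and $\iota=1$, the jump at closing time is not an upcrossing, because $u_0>0$ before it. At a seed, $\beta\in(0,2\pi)$ and $\alpha-\beta\in2\pi\mathbb Z$. Hence $\alpha-\beta\le2\pi(N_0-1)$ there.

Let $z$ be a zero of $\bar v$. By Steps 1 and 3, there is an integer $j$ with

$$\beta(z)\le2\pi j+\tfrac{(1-\varsigma)\pi}2,\qquad\Phi(z)\ge2\pi j-\tfrac{\varsigma\pi}2-\eta-\pi1_{\{|z|>Rn\}}.$$

Let $N^*$ count the points of $\Sigma_{1-\iota}$ to the left of $z-\eta$, reduced by one if $\varsigma=-1$ and $\iota=1$. The sign alternation gives

$$\alpha(z)>2\pi(N^*-1)+\tfrac{(1-\varsigma)\pi}2 .$$

Indeed, for $\varsigma=1$ each point supplies an upcrossing. For $\varsigma=-1$ each supplies an upcrossing followed by a downcrossing, except that the first upcrossing may be missing when $\iota=1$. For $\iota=0$, we count the crossings of $u_*$ up to the point where we climb the extra layer, and those of $\bar u$ afterward. The inequality survives the climb, because $u_*$ keeps its sign along it and $\varsigma\bar u>0$ there.

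In all four cases,

$$N^*-N_0=W_{1-\iota}(z-\eta)-W_\iota(x_0)-\tfrac{1-\varsigma}4 .$$

With $t=z/n$, the assumed bound on $\Delta^*$ and Lemma B.1(3) now give

$$2\pi(N^*-N_0-j+1)\ge\frac{\Lambda-\pi}2+\frac{\Lambda_1-\Lambda}3t^2-3\kappa|t|-2\eta-\pi1_{\{|t|>R\}}-o(1)>0 .$$

So $N^*\ge N_0+j$, and hence $(\alpha-\beta)(z)>2\pi(N_0-1)$. If $z\in O$, then (B.13) forces $\operatorname{Im}Z(z)>0$, which means $\bar u(z)\bar v'(z)>0$. The same estimate shows that $O$ does not reach the top corners.

Consider an interval component of the top of $O$, containing zeros $z_1<\dots<z_m$ of $\bar v$. At its endpoints, $V_{u-v}$ is a negative multiple of $V_v$. The function $\bar u-\bar v$ alternates in sign at $z_1,\dots,z_m$ and the right endpoint, so it has at least $m$ zeros in the interval. Thus the net change of $\arg(Z-1)$ across the interval is nonnegative. This contradicts (B.12). ∎

#### Completion of the proof

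Fix a small $\epsilon>0$ and a large $k_0$, and let

$$\mathcal G=\{k\ge k_0:k\psi'(k)\ge k^{1/4}\}.$$

The integral of $\psi'^2$ over the complement of $\mathcal G$ is finite. For a parameter $k_1\le\infty$, let $c_*(s)=1/(5\Lambda_0)$ for $s\le2k_1$, and $c_*(s)=1/((1+\epsilon)\pi)$ for $s>2k_1$. Define

$$X(k)=\int_{\mathcal G\cap[0,k]}c_*(s)\psi'(s)^2\,ds,\qquad\Theta(x)=\sup_{k\ge0}\int_0^k(x-X(s))\,ds .$$

Since $\Psi(\infty)=\infty$, we have $X(k)\to\infty$, so $\Theta$ is finite.

For $x_0\ge0$, the largest $k$ with $X(k)=x_0$ lies in $\mathcal G$. By (A.1), uniformly for $|x|\le3n^{1.6}$,

$$\Theta(x_0+x/k)-\Theta(x_0)-x\ge\begin{cases}2\Lambda_0x^2/n^2,&k\le k_1,\\[2pt](1+\epsilon/2)\pi x^2/(2n^2),&k>k_1.\end{cases}\tag{B.14}$$

Also $n^2/k\le3\Psi(k)$. Hence

$$\rho(D)=\sup\{3n^{1.6}/k:k\in\mathcal G,\ X(k)\le D\}$$

is finite, and $\rho(D)=o(D)$ as $D\to\infty$.

Put $w=\min(W_0,W_1)$. We claim that

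$$2\pi w(D+)\le\Theta(D+\rho(D))\tag{B.15}$$

in each of two situations:

- $k_1=\infty$ and $D=T$;
- both sets $\Sigma_\iota$ are finite, $k_1$ is a large constant, $T$ is large, and $D=(1+\epsilon)T/2$.

Suppose (B.15) fails. The lower semicontinuous function $2\pi w-\Theta$ is zero on $(-\infty,0]$ and positive on $(D,D+\rho(D)]$. Its minimum over $(-\infty,D+\rho(D)]$ is therefore attained at some $x_0\in[0,D]$. Choose $\iota$ with $W_\iota(x_0)=w(x_0)$. Both $\Delta$ and $\Delta^*$ then dominate the right side of (B.14).

If $k>k_1$, then $x_0\ge c\Psi(k)-C$, and the window has radius $o(\Psi(k))$. By Lemma 3.4, it contains no idle time. This contradicts Lemma B.2(b).

If $k\le k_1$, then $\Delta(-n)\ge L$. When $\iota=1$, the bound on $\Delta$ just to the right of $0$ also forces $x_0<T$. So Lemma B.2(a) gives a contradiction, unless $\iota=1$, $kx_0\le n$ and $\Delta(-kx_0)\le L$. In this remaining case, $2\Lambda_0(kx_0)^2/n^2\le L$. The minimizing property and (B.14), which also holds on the slightly enlarged window, give

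$$2\pi W_1(x/k)-x\ge\Lambda_0x^2/n^2-2L\qquad(|x|\le3n^{1.6}).$$

This contradicts Lemma B.2(a) applied at time $0$ with $\iota=0$, because $W_0$ vanishes on $(-\infty,0]$. So (B.15) holds.

**Finiteness.** The first situation shows that one of $\Sigma_0$ and $\Sigma_1$ is finite. If $\Sigma_1$ is finite, then $p$ has finitely many sign changes, and Theorem A.1 makes $\Sigma_0$ finite. If $\Sigma_0$ is finite, apply Lemma B.2(a) with $\iota=0$ far to the right of $T$ to see that $\Sigma_1$ is finite. So both sets are finite, and the second situation applies.

**The count.** Let $D=(1+\epsilon)T/2$, and let $K$ be the largest solution of $X(K)=D+\rho(D)$. Then

$$\Psi(K)\le(1+\epsilon)^2\frac{\pi T}2+o(T),\qquad w(D)\le\frac1{2\pi}\int_0^Ks\,dX(s)\le B_K,$$

where

$$B_K=\frac1{2\pi^2}\int_0^Ks\psi'(s)^2\,ds\le KT.$$

We claim that $W_0(T/2+)\le(1+o(1))B_K$. This is immediate if $w(D)=W_0(D)$.

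Otherwise $W_1(D)\le B_K$. Take $k=100K/\epsilon$, which is admissible for large $T$ and has a window of radius $o(T)$. By the pigeonhole principle, some interval of length $n/k$ in $[T/2+\epsilon T/4,D]$ contains at most $n/20$ points of $\Sigma_1$. Lemma B.2(a), applied at its right endpoint, gives

$$W_0(T/2+)\le B_K+Cn^{1.6}.$$

By (A.1), $n^2\le C_\epsilon(K\psi'(K))^2\le C'_\epsilon B_K$. This proves the claim.

Adding the bounds for the two orientations yields

$$N(A)\le(1+o(1))\,\mathcal N(2\Psi(K)/\pi).$$

Since $\mathcal N$ is convex and vanishes at $0$, the factor $1+o(1)$ can be absorbed into its argument. As $\epsilon$ was arbitrary, the proposition follows. ∎

### Proof of Theorem 4.1

If $\sigma>0$, then $\Psi(\infty)=\infty$. If $\sigma=0$, termwise integration gives

$$\Psi(\infty)=2\pi\sum_{i,j}\frac{\delta_i\delta_j}{\delta_i+\delta_j}\asymp\sum_{i,j}\min(\delta_i,\delta_j)=\sum_j(2j-1)\delta_j .$$

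Suppose $\Psi(\infty)=\infty$. Finiteness and the upper bound are Proposition 4.3. For the lower bound, let $k(x)$ give equality in the depth condition of Proposition 4.2.

Away from the ends, a gap between blocks with midpoint $x$ has length at most $2\pi(1+\eta)/k(x)$. The function $k(\cdot)$ varies by a factor $1+o(1)$ over such a gap. Moreover, $\int_1^k\ell^2\sim\Psi(k)$. Hence, for any $\vartheta'<\vartheta$,

$$N(A)\ge\frac1{\pi(1+2\eta)}\int_0^{T/2-C}\Psi^{-1}(\vartheta'x)\,dx-C .$$

Taking $\vartheta'$ close to $\pi$ and $\eta$ small gives the lower bound.

Suppose $\Psi(\infty)<\infty$. Then $\int_1^\infty\ell^2<\infty$, and $\ell(k)\to0$ by (A.1). Letting $k\to\infty$ in Proposition 4.2 gives $q=0$ on some interval $(D,T-D)$. There is no idling on this interval, so $f*A=1$ there.

Apply $\prod_{j\le m}(1-\delta_j^2\partial_t^2)$ to this identity. The result is $f_m*A=1$ on the same interval, where $f_m$ is the density corresponding to the remaining factors. Since $\sigma=0$, the densities $f_m$ converge weakly to the unit mass at $0$. Therefore $A(dt)=dt$ on $(D,T-D)$. ∎

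### Proof of Corollary 4.4

For the normal law, $\psi'(k)=\sigma^2k$. For the logistic law, $P(\xi)=\sinh(\pi s\xi)/(\pi s\xi)$, so $\delta_j=s/j$ and $\psi'(k)\to\pi s$. For $\delta_j=j^{-b}$, a Riemann sum gives

$$k\psi'(k)=\sum_j\frac2{1+j^{2b}/k^2}\sim a_bk^{1/b}.$$

Substitution in Theorem 4.1 gives the table.

For the last assertion, we may assume that $h$ increases to infinity. Let $\mathcal S$ be an infinite set of positive integers. Take $\sigma=0$, and let the sequence $(\delta_j)$ consist of $2^s$ copies of $4^{-s}$ for each $s\in\mathcal S$. Each group contributes at least $1/2$ to $\sum_jj\delta_j$, so $N(A)$ is always finite. On the other hand,

$$\xi\psi'(\xi)^2\le C\sum_{s\in\mathcal S}\min(4^s/\xi,\ \xi/4^s)^{1/2},$$

and hence $\Psi(k)\le C(1+\#\{s\in\mathcal S:4^s\le k\})$.

Choose $\mathcal S$ so sparse that $\Psi(h(T))=o(T)$. Then, for large $T$,

$$N(A)\ge\mathcal N(T/2)\ge\frac T{8\pi}\Psi^{-1}(\pi T/8)\ge h(T).\qquad∎$$
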